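# Near-Optimal Federated Bandits with Arbitrary Local Rewards and Any Number of Byzantine Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated multi-armed bandits with $M$ clients, $K$ arms and $T$ pulls per client. Each honest client has its own arbitrary reward sequence, fixed in advance, and any number of the other clients may be Byzantine. We propose an algorithm, Fed-Audit, that takes a coalition size $n$ as input. With high probability, every set of at most $n$ honest clients has total regret $\widetilde O(\sqrt{n(K+M)T})$ against its best common arm in hindsight. Each honest client sends only polylogarithmically many bits during the whole run. A lower bound shows that this rate is minimax optimal, up to logarithmic factors, whenever it improves on learning alone. The best earlier bound we know for nonstochastic bandits with Byzantine clients grows as $T^{2/3}$ and requires collaborating clients to agree on the expected reward of every arm. Our result also gives the minimax rate $\widetilde\Theta(\sqrt{r(K+M)N})$ for $N$ rounds of nonstochastic contextual bandits with $M$ contexts, against all policies that use at most $r$ arms.

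**Impact Statement.** Defenses in federated learning usually assume that honest participants form a majority and resemble one another. This paper shows that neither assumption is needed when each participant is judged by the rewards it collects. A large group that would be well served by one option does nearly as well as that option, even if its members disagree about everything else and attackers outnumber them.

## I. Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and sees only the reward of that arm. Its optimal regret over $T$ rounds is of order $\sqrt{KT}$, even for nonstochastic rewards [2]. When arms are numerous, one learner may never have time to try them all.

Federated bandits divide this exploration among many clients [3]. Three things stand in the way: clients have different rewards, some clients lie, and communication is costly. Saday, Demirel, Yıldırım and Tekin [1] address all three with a median-of-means estimate of a global model. They need stochastic rewards and an honest majority. Their guarantees also stop at a *discernibility margin* proportional to the heterogeneity, and they ask how to reduce it.

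Some margin is inherent in estimating a global model, because a liar can imitate an unusual honest client. We therefore consider the underlying question: how much reward can honest clients gain by collaborating when nothing is assumed about their similarity or about the other participants? We ask that no coalition of honest clients could have done much better by committing to a common arm. Christiano [5] achieved this objective with full feedback. With bandit feedback, Awerbuch and Kleinberg [4] obtained regret of order $T^{2/3}$ for groups of clients with identical expected rewards.

Our contributions are as follows.

- We propose Fed-Audit, in which clients never report rewards. Each client learns over a small random pool of arms, audits a second random sample, and flags the few audited arms with which its pool fails to keep pace (Section IV).
- We prove coalition regret $\widetilde O(\sqrt{n(K+M)T})$ with polylogarithmically many bits sent per client. This holds for arbitrary local rewards, asynchronous participation and any number of Byzantine clients (Theorem 1).
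- We prove a matching lower bound (Theorem 2). We also derive consequences for the settings of [1] and [4] and for contextual bandits (Corollaries 1–3).

For example, if $M\ge K$ and one percent of the clients are honest, their average regret is $\widetilde O(\sqrt T)$.

## II. Related Work

**Table I.** Average regret per honest client, without logarithmic factors, when a constant fraction of the clients is honest. The Byzantine fraction is $\lambda$.

| Study | Rewards | Honest clients | Byzantine majority | Regret |
|---|---|---|---|---|
| Saday et al. [1] | stochastic | near a global model | no | bounded, for global gaps above a margin |
| Mitra et al. [6] | stochastic | identical | no | $(\lambda+M^{-1/2})\sqrt{KT}$ |
| Awerbuch and Kleinberg [4] | nonstochastic | identical within $O(1)$ groups | yes | $(1+K/M)\,T^{2/3}$ |
| This work | nonstochastic | arbitrary | yes | $\sqrt{(1+K/M)T}$ |

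### A. Federated Learning

Robust aggregation has an error floor under heterogeneous data [7], and robust online gradient descent can have linear regret on nonstochastic losses [8]. Christiano [5] obtains sublinear regret for every set of honest users by letting users act differently. His algorithm needs the full loss vector to be posted in each round.

He leaves bandit feedback open. For bandits with expert advice, he expects the regret to involve the *product* of the numbers of users and actions unless stochastic assumptions are made. We show that their *sum* suffices when the comparators are arms and the rewards are oblivious.

### B. Federated Multi-armed Bandits

Besides [1] and [6], Vial, Shakkottai and Srikant [9] treat malicious agents in a common stochastic instance. Cooperative nonstochastic bandits with honest agents are studied in [10], [11], with regret measured on a common or averaged loss sequence. Lee et al. [12] study stochastic users who fall into $r$ groups with identical means, and Lu and Zhang [13] address the optimal regret in that model. Corollary 2 needs neither stochastic rewards nor agreement within groups.

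Several ingredients of our method have precedents. Spreading good arms through limited votes appears in [14]. Repeatedly oversampling whatever a random sample fails to cover goes back to Clarkson [15].

The closest technical precedent is the low-memory experts algorithm of Peng and Rubinstein [17], which builds on [16]. It covers an expert piecewise by pool members, exploits geometric growth of advantages, and separates sampled experts that influence the run from those that do not. These ideas inspired Lemmas 3 and 4.

The counting step in Lemma 3 is a sample-compression argument [18]. Our local learner combines implicit exploration [19], multiple learning rates [20] and a weight floor in the style of fixed share [21].

### C. Motivating Example

Consider shops that each place a few hundred orders among thousands of suppliers. A supplier's quality depends on the shop and on the season, and many accounts on the shared platform are fake. One supplier may suit a large group of shops overall while helping each of them in a different month. Averaging reviews need not reveal this supplier. Theorem 1 still guarantees that the group competes with it.

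## III. Problem Formulation

### A. Federated MAB Setup

There are $M$ clients, $K\ge2$ arms, a server, and rounds $t=1,\dots,N$. An unknown set $\mathcal H\subseteq[M]$ of clients is honest. Each honest client is active in at most $T\le N$ rounds. In the *synchronous* case, $N=T$ and every client is always active.

An active client $m$ pulls an arm $I^m_t$ and observes only its reward $X_{m,I^m_t}(t)\in[0,1]$. We set $X_{m,k}(t)=0$ when $m$ is inactive. After each round, clients may send messages to the server, which knows the senders and may then broadcast.

**Assumption 1.** The set $\mathcal H$, the activity schedule and the rewards $X_{m,k}(t)$ are fixed before play.

Random rewards drawn independently of the play are covered by conditioning on them.

### B. Byzantine Clients

Clients outside $\mathcal H$ may collude and send arbitrary messages. They know the protocol and everything in Assumption 1, including future rewards. They see all messages, including those of the current round, and may adapt to them. They do not see the private randomness or the pulls of honest clients. Their number is unrestricted.

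### C. Regret

For an honest client $m$, a coalition $S\subseteq\mathcal H$ and an arm $k$, define
$$R_m(k)=\sum_{t:\,m\text{ active}}\big(X_{m,k}(t)-X_{m,I^m_t}(t)\big),\qquad R(S,k)=\sum_{m\in S}R_m(k).$$
We bound $R(S,k)$ for all $S$ and $k$ at once. Thus one client's gains cannot hide another client's losses.

**Remark 1.** The rewards cannot be allowed to adapt to the pulls. Take the synchronous case with $T\le K/2$, a uniformly random arm $k^*$, and independent fair bits $b_m$. Let $k^*$ pay $b_m$ to client $m$ up to and including that client's first pull of it. Let all other rewards be fresh fair coins.

All observations are then fair coins, independent of $k^*$. Given the observations, each client never pulls $k^*$ with probability at least $1/2$. The clients that never pull it and have $b_m=1$ therefore have expected total regret at least $MT/8$.

## IV. Fed-Audit Algorithm

The inputs are $K,M,N,T$, a coalition size $n\in[M]$ and a confidence $\delta\in(0,1)$. Let $L=\log(2KMN/\delta)$ and $\Lambda=\lceil c_0L\rceil$, where $c_0$ is a sufficiently large absolute constant. Set
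$$\gamma=\frac1\Lambda,\quad \epsilon=\frac{\gamma}{100},\quad Q=\Lambda^4,\quad W=10Q(K+M),\quad \eta=\frac1{\sqrt{\Lambda nWT}},$$
$$\eta_J=2^J\eta,\qquad \theta_J=\frac{20\Lambda}{\eta_J},\qquad \Theta_J=\frac{2\theta_J}{\epsilon}.$$

A *ladder* is an integer $J\ge0$ with $2^J\le n$ and $\Theta_J\le T$. If there is no ladder, clients play arbitrarily. Ladder $J$ has public lists of arms $\mathcal A_{J,0},\dots,\mathcal A_{J,J}$, one for each *level* $j$. Initially $\mathcal A_{J,0}=[K]$ and the other lists are empty. Arms never leave a list.

Ladder $J$ will ensure that, against any given arm, only $O(\Lambda2^J)$ honest clients have regret above $2\Theta_J$.

### A. Client Side

**Tickets.** When an arm enters $\mathcal A_{J,j}$, each honest client privately draws a fresh label for it.

- If $j<J$, the label is *pool* with probability $2^{j-J}$, *audit* with probability $2^{j-J}$, and *blank* otherwise.
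- If $j=J$, the label is pool.

A nonblank label creates a *ticket* of that type. The label is discarded instead if the client would then hold more than $W2^{-J}$ tickets for this list. In each ladder, the client also starts with one default level-0 pool ticket for arm 1. Tickets are never deleted.

A ticket $a$ has an arm $k_a$, a level $j_a$, a creation time $\tau_a$, and the rate $\eta_a=\eta_J$ of its ladder. Level-0 tickets have $\tau_a=0$. Other tickets are created at the end of round $\tau_a$. A pool ticket also has a weight $w_a$, initially 1.

**Scores and thresholds.** Each ticket has a score $\hat z_a(t)$, with running maximum $h_a(t)=\max_{\tau_a\le s\le t}\hat z_a(s)$. The score is a starting credit plus an estimate of how far the client's pool has outperformed arm $k_a$ since time $\tau_a$. The client's thresholds are $y_{J,-1}\equiv\Theta_J$ and, for $0\le j\le J$,
$$y_{J,j}(t)=\min\big\{(1-\gamma)^{j+1-j_a}h_a(t):\ a\text{ a current pool ticket of ladder }J,\ j_a\le j\big\}.\tag{1}$$
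A new ticket starts at $\hat z_a(\tau_a)=y_{J,j_a-1}(\tau_a)$, evaluated before that round's new tickets are added.

**Algorithm 1 (client, in an active round $t$).**

1. Draw a pool ticket $A_t$, from all ladders together, with probability $p_t(a)\propto\eta_aw_a$.
2. Independently draw one mode. The mode is *learn* with probability $1/2$. For each ticket $a$ of either type, it is *probe $a$* with probability
$$q_a(t)=\frac{20\Lambda T}{(\epsilon h_a(t-1))^2}.$$
With the remaining probability it is *idle*.
3. Pull $k_a$ in mode probe $a$, and pull $k_{A_t}$ otherwise. Let $x$ be the reward.
4. Update according to the mode.
   - *Idle:* change nothing.
   - *Probe $a$:* subtract $x/q_a(t)$ from $\hat z_a$.
   - *Learn:* add $2x$ to every score. For every pool ticket $a$, set
$$\hat\ell_t(a)=\frac{(1-x)\mathbb 1\{A_t=a\}}{p_t(a)+\eta_a},\qquad w_a\leftarrow\max\Big\{1,\ w_ae^{\eta_a(1-x-\hat\ell_t(a))}\Big\}.$$
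5. An audit ticket $a$ of list $\mathcal A_{J,j}$ raises an *alarm* the first time that
$$\hat z_a(t)-\epsilon h_a(t)<y_{J,j}(t).\tag{2}$$
The client then sends the *flag* $(J,j,k_a)$, unless it has already sent $Q$ flags for this list.

### B. Server Side

**Algorithm 2 (server, at the end of each round).**

1. Accept a flag $(J,j,k)$ if $j<J$, arm $k$ was in $\mathcal A_{J,j}$ at the start of the round, and fewer than $Q$ flags for this list have been accepted from the sender.
2. Once $(J,j,k)$ has been accepted from $2^j$ distinct clients, add $k$ to $\mathcal A_{J,j+1}$ and announce it.

The server only counts, so a public bulletin board can replace it. Whatever the Byzantine clients do, the quota gives
$$|\mathcal A_{J,j}|\le MQ\,2^{1-j}\qquad(j\ge1).\tag{3}$$

## V. Theoretical Analysis

The quota limits the harm done by Byzantine clients. The main task is to show that honest clients never exhaust it (Lemma 3). An arm then moves up a level before many honest clients fall behind it (Lemma 4).

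### A. Preliminary Technical Results

*With high probability* means with probability at least $1-(KMN\Lambda)^{O(1)}e^{-\Lambda}$, simultaneously over honest clients, ladders, levels, arms and times. Constants in $O(\cdot)$ do not depend on $c_0$. For large $c_0$, all failure probabilities below sum to at most $\delta$. There are then at most $\Lambda/2$ ladders, each with at most $\Lambda/2$ levels.

Put $\bar\eta=n\eta$ and $\Gamma=\Lambda^2W\eta$. The parameter choices and the ticket caps give, for each client,
$$\eta_a\le\bar\eta\le T^{-1/2},\qquad \sum_a\eta_a\le\Gamma,\qquad T\bar\eta\,\Gamma=\Lambda.\tag{4}$$
We omit the client index, and write $y_j$ for $y_{J,j}$ when the ladder is fixed.

**Lemma 1 (Thresholds).** *The following hold surely.*

*(a) Each $y_j$ is nondecreasing, grows by at most 2 per round, and is unchanged by the creation of tickets.*

*(b) In ladder $J$, all $y_j(t)$ and $h_a(t)$ lie in $[\Theta_J/2,\,3T]$. Hence $1\le\theta_J\le\epsilon y_j(t)$ and $\theta_J\le\epsilon h_a(t)$.*

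*(c) $\sum_aq_a(t)\le1/20$, so Algorithm 1 is well defined.*

*Proof.* Consider a new pool ticket $a$ with $j_a\ge1$. Its *parent* is an older pool ticket $a'$ that attains the minimum defining $y_{j_a-1}(\tau_a)$. Then $j_{a'}<j_a$, and for every $j\ge j_a$,
$$(1-\gamma)^{j+1-j_a}h_a(\tau_a)=(1-\gamma)^{j+1-j_{a'}}h_{a'}(\tau_a).\tag{5}$$
So adding $a$ changes no threshold. Each $h_a$ is nondecreasing and grows by at most 2 per active round. This proves (a).

For (b), $y_j(0)=(1-\gamma)^{j+1}\Theta_J\ge\Theta_J/2$, and every score starts at a threshold. By induction, no score or threshold exceeds $\Theta_J+2s\le3T$ after $s$ active rounds.

For (c), part (b) gives $q_a(t)\le T\eta_a^2/(20\Lambda)$. Sum this bound using (4). ∎

Let $g_t=\sum_ap_t(a)X_{k_a}(t)$ be the expected reward of the pool, with $g_t=0$ in inactive rounds. Define
$$G(t)=\sum_{s\le t}g_s,\qquad F_k(t)=\sum_{s\le t}X_k(s),\qquad D_k(u,t)=\sum_{u<s\le t}\big(g_s-X_k(s)\big).$$
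The *true score* of a ticket is $z_a(t)=\hat z_a(\tau_a)+D_{k_a}(\tau_a,t)$.

**Lemma 2 (Good event).** *With high probability, the following hold.*

*(a) No label is discarded.*

*(b) Every pool ticket $a$ of ladder $J$ has $D_{k_a}(u,t)\ge-\theta_J$ for all $\tau_a\le u\le t$.*

*(c) Every ticket has $|\hat z_a(t)-z_a(t)|\le\epsilon h_a(t)$ for all $t\ge\tau_a$.*

*(d) For every arm $k$ and ladder $J$, $R_m(k)\le-D_k(0,N)+\Theta_J/5$.*

The proof is in the Appendix. On this event, every pool ticket satisfies
$$(1-2\epsilon)h_a(t)\le z_a(t)\le(1+\epsilon)h_a(t).\tag{6}$$
The upper bound follows from (c). For the lower bound, choose $u\le t$ with $\hat z_a(u)=h_a(t)$. Then $z_a(u)\ge(1-\epsilon)h_a(t)$ by (c), and $z_a(t)\ge z_a(u)-\theta_J$ by (b). Finally, $\theta_J\le\epsilon h_a(t)$.

**Lemma 3 (Few alarms).** *With high probability, every honest client raises fewer than $Q$ alarms for each list.*

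*Proof.* Fix a client and a list $\mathcal A_{J,j}$ with $j<J$. Write $y=y_j$ and $c=y_{j-1}$. We construct a test with a short description that separates the alarmed tickets from the pool tickets. Steps 1–3 assume the event of Lemma 2.

*Step 1: $G$ is approximated by a few arms.* Split $\{0,\dots,N\}$ into maximal intervals on which $\lfloor\log_{1+\epsilon}y\rfloor$ is constant. By Lemma 1 there are $O(L/\epsilon)$ intervals. Fix one of them, $[u,v]$, and put $\alpha_a=(1-\gamma)^{j+1-j_a}\ge1/2$.

Let $a$ attain the minimum in (1) at time $v$. For $\max\{u,\tau_a\}\le t\le v$, monotonicity gives
$$y(u)\le y(t)\le\alpha_ah_a(t)\le y(v)\le(1+\epsilon)y(u).\tag{7}$$
If $\tau_a>u$, pass to the parent $a'$. By (5), inequality (7) holds for $a'$ on $[\max\{u,\tau_{a'}\},\tau_a]$. Continue in this way. Levels decrease and level-0 tickets start at time 0. Hence $[u,v]$ splits into at most $j+1$ pieces, on each of which one pool ticket satisfies (7).

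On a piece with ticket $a$, let $h^\circ=y(u)/\alpha_a\le2y(u)$. By (6) and (7),
$$|z_a(t)-h^\circ|\le3\epsilon h^\circ\le6\epsilon y(t).$$
The function $z_a$ differs from $G-F_{k_a}$ by a constant, and $G-F_{k_a}$ takes values in $[-T,T]$. Since $\epsilon y\ge1$, there is an integer $o\in[-T,T]$ with $|G-F_{k_a}-o|\le7\epsilon y$ on the piece.

We obtain a function $\widetilde G$ with $O(L^2/\epsilon)$ pieces, each of the form $F_k+o$, such that
$$|\widetilde G(t)-G(t)|\le7\epsilon y(t)\quad\text{for all }t.\tag{8}$$

*Step 2: counting sketches.* Let $\tilde y$ and $\tilde c$ be $y$ and $c$ rounded down to powers of $1+\epsilon$. Each is nondecreasing with $O(L/\epsilon)$ possible values, so it is specified by that many times. Each piece of $\widetilde G$ is specified by an endpoint, an arm and an integer offset.

Call any triple $(\widetilde G,\tilde y,\tilde c)$ of this form a *sketch*. The family of sketches depends only on the client's rewards, so it is fixed before play. For large $c_0$, its size is at most
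$$\exp\big(O(L^3/\epsilon)\big)=\exp\big(O(\Lambda^4/c_0^3)\big)\le2^Qe^{-\Lambda}.\tag{9}$$

Given a sketch, an arm $k$ and a time $\tau$, define
$$\tilde z(t)=\tilde c(\tau)+\widetilde G(t)-\widetilde G(\tau)-F_k(t)+F_k(\tau).$$
Call $(k,\tau)$ *suspect* if there are times $\tau\le u\le t\le N$ with
$$\tilde z(t)-3\epsilon\tilde z(u)<(1+20\epsilon)\tilde y(t).\tag{10}$$

*Step 3: the constructed sketch separates the tickets.* Let $a$ be a ticket of the list and take $(k,\tau)=(k_a,\tau_a)$. Put $d=c(\tau)-\tilde c(\tau)$. Since $c(\tau)=h_a(\tau)$, we have $0\le d\le\epsilon h_a(t)$ for $t\ge\tau$.

By (8), $|\tilde z(s)-z_a(s)+d|\le14\epsilon y(t)$ whenever $\tau\le s\le t$. The left side of (10) is therefore within $15\epsilon y(t)$ of
$$z_a(t)-3\epsilon z_a(u)-(1-3\epsilon)d.\tag{11}$$

Suppose $a$ raises an alarm at time $t$. By (2) and Lemma 2(c), $z_a(t)<y(t)+2\epsilon h_a(t)$. Choose $u\le t$ with $\hat z_a(u)=h_a(t)$, so that $z_a(u)\ge\frac23h_a(t)$. Then (11) is less than $y(t)$. The left side of (10) is less than $(1+15\epsilon)y(t)\le(1+20\epsilon)\tilde y(t)$, so the pair is suspect.

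Suppose instead that $a$ is a pool ticket. By (6), expression (11) is at least $(1-7\epsilon)h_a(t)$ for all $\tau\le u\le t$. By (1), $y(t)\le(1-100\epsilon)h_a(t)$. The left side of (10) is thus at least
$$(1-22\epsilon)h_a(t)\ge(1+20\epsilon)y(t)\ge(1+20\epsilon)\tilde y(t),$$
so the pair is not suspect.

*Step 4: a fixed sketch rarely separates many tickets.* Now fix any sketch in advance, with no conditioning. Process the arms as they enter the list, breaking ties by index. Whether an entering pair $(k,\tau)$ is suspect is determined before the client draws its label, however the Byzantine clients caused it to enter.

Let $Z$ start at 1. It doubles when a suspect pair becomes an audit ticket, and drops permanently to 0 when a suspect pair becomes a pool ticket through its label. These two outcomes have equal conditional probability, so $Z$ is a martingale. Its final value is at least $2^Q$ with probability at most $2^{-Q}$.

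By Step 3, $Q$ alarms on the event of Lemma 2 force $Z\ge2^Q$ for some sketch. By (9), this has probability at most $e^{-\Lambda}$. ∎

### B. Regret and Communication Analysis

Fix a ladder $J$ and an arm $k$. Let $t_j$ be the time at which $k$ enters $\mathcal A_{J,j}$. Set $t_j=N+1$ if it never does, and set $t_{J+1}=N+1$. An honest client *falls behind at level $j$* if
$$y_{j-1}(t_j)+D_k(t_j,t)<y_j(t)\quad\text{for some }t_j\le t<t_{j+1}.\tag{12}$$

**Lemma 4 (Few clients fall behind).** *With high probability, for every $J$ and $k$, at most $10\Lambda(2^J-1)$ honest clients fall behind at some level.*

*Proof.* Suppose a client holds a pool ticket $a$ for $k$ at level $j$. The left side of (12) is then $z_a(t)$, and (6) and (1) give $z_a(t)\ge(1-2\epsilon)h_a(t)\ge y_j(t)$. So this client does not fall behind at level $j$. In particular, on the event of Lemma 2 nobody falls behind at level $J$.

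Fix $j<J$ and put $\pi=2^{j-J}$. Consider a *shadow run* that differs from the real run as follows.

- When $k$ enters $\mathcal A_{J,j}$, each honest client draws only whether its label is pool.
- If the label is not pool, the client creates a *shadow ticket*. This ticket is probed and updated as an audit ticket, but does not count toward the cap.
- When a shadow ticket raises its alarm, the client tosses a fresh coin with heads probability $\pi/(1-\pi)$. It acts on the alarm only on heads.

The total probing probability is at most $1/10$, so this run is well defined. The proof of Lemma 2(c) applies to shadow tickets unchanged.

Couple the two runs by tossing the coins in advance, matching heads with audit labels and tails with blank labels. A probe of a shadow ticket whose coin is tails corresponds to an idle round in the real run. Neither changes any other ticket, and Byzantine clients see neither. Thus, unless the real run discards a label, the two runs have the same messages, thresholds and values $g_t$.

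In the shadow run, a coin affects nothing before its alarm. The coins, read in order of alarms with ties broken by client index, are therefore i.i.d. with heads probability at least $\pi$. Let $v_j=2(2^j+\Lambda)/\pi$. The probability that $v_j$ alarms occur and the first $v_j$ coins contain fewer than $2^j$ heads is at most
$$e^{2^j}(1-\pi/2)^{v_j}\le e^{-\Lambda}.$$
By Lemma 3, every alarm with heads yields an accepted flag. Hence $k$ is promoted no later than the round of the $v_j$-th alarm, and fewer than $v_j$ alarms occur before round $t_{j+1}$.

Now suppose a client falls behind at level $j$. The left side of (12) is the true score of its shadow ticket. Inequality (12) is false at $t=t_j$, because $y_j(t_j)\le(1-\gamma)y_{j-1}(t_j)$. Neither side changes in inactive rounds, so it first becomes true in an active round. By Lemma 2(c), the alarm condition (2) holds in that round.

So fewer than $v_j$ clients fall behind at level $j$. For $J\ge1$,
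$$\sum_{j<J}v_j\le(2J+4\Lambda)2^J\le5\Lambda2^J\le10\Lambda(2^J-1).$$
For $J=0$ the sum is empty. ∎

**Lemma 5 (Regret of the other clients).** *On the event of Lemma 2, an honest client that falls behind at no level has $R_m(k)\le2\Theta_J$.*

*Proof.* Let $j^*$ be the highest level that $k$ reaches. The server's rule gives $0=t_0<\dots<t_{j^*}\le N$.

For $j<j^*$, use the negation of (12) at time $t_{j+1}-1$. In one further round, $D_k$ falls by at most 1 and $y_j$ rises by at most 2. Hence
$$D_k(t_j,t_{j+1})\ge y_j(t_{j+1})-y_{j-1}(t_j)-3.$$
At the last level, $D_k(t_{j^*},N)\ge-y_{j^*-1}(t_{j^*})$. These bounds telescope to $D_k(0,N)\ge-\Theta_J-3J$. Lemma 2(d) and $3J\le\Theta_J/2$ finish the proof. ∎

**Theorem 1 (Regret and communication).** *Let $\rho=\sqrt{(K+M)T/n}$. There is an absolute constant $C$ such that, under Assumption 1 and for any Byzantine strategy, Fed-Audit satisfies the following with probability at least $1-\delta$.*

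*(a) For every arm $k$ and every $i\le|\mathcal H|$, the $i$-th largest regret $R_m(k)$ among honest clients is at most $C\Lambda^6\rho\,(1+n/i)$.*

*(b) For every arm $k$ and every $S\subseteq\mathcal H$,*
$$R(S,k)\le C\Lambda^7\,(|S|+n)\sqrt{\frac{(K+M)T}{n}}.$$
*In particular, $R(S,k)=\widetilde O(\sqrt{n(K+M)T})$ whenever $|S|\le n$.*

*Moreover, in every run each honest client sends at most $\Lambda^6$ messages and the server makes at most $M\Lambda^5$ announcements. Each has $O(\Lambda)$ bits.*

*Proof.* For every integer $J\ge0$ with $2^J\le n$, at most $10\Lambda(2^J-1)$ honest clients have $R_m(k)>2\Theta_J$. If $J$ is a ladder, this follows from Lemmas 4 and 5. Otherwise it follows from $R_m(k)\le T<\Theta_J$.

Given $i$, take the largest such $J$ with $10\Lambda(2^J-1)<i$. Maximality gives $2^{-J}\le2/n+20\Lambda/i$. The $i$-th largest regret is at most $2\Theta_J$, and
$$\Theta_J=4000\sqrt{10}\,\Lambda^{9/2}\,2^{-J}n\rho.$$
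This proves (a). Summing over $i\le|S|$ and using $\sum_{i\le M}1/i\le\Lambda$ proves (b). The communication bounds follow from the quota and (3). ∎

**Remark 2.** If broadcasts are charged per recipient, the server can draw the labels itself and send only the resulting tickets over private channels. Since $\Theta_J\le T$ implies $\eta_J\ge1/T$, a client receives at most $T\Gamma=\widetilde O(\rho)$ tickets. A constant charge per message therefore leaves the order of the regret bound unchanged.

**Corollary 1 (Several groups).** *Let $r\le M$ and $n=\lceil M/r\rceil$. With probability at least $1-\delta$, every map $f:\mathcal H\to[K]$ with at most $r$ values satisfies*
$$\sum_{m\in\mathcal H}R_m(f(m))=\widetilde O\big(\sqrt{rM(K+M)T}\big).$$

*Proof.* Apply Theorem 1(b) to each nonempty set $f^{-1}(k)$ and add, using $|\mathcal H|+rn\le3M$. ∎

When a constant fraction of the clients is honest, the average regret is $\widetilde O(\sqrt{r(1+K/M)T})$. This improves the $T^{2/3}$ rate of [4] and removes the requirement that members of a group agree. If $r$ is unknown, taking $n=M$ costs a further factor $\sqrt r$.

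**Corollary 2 (Contextual bandits).** *Consider one learner facing $N$ rounds, $M$ contexts and $K$ arms, with contexts and rewards fixed in advance. Given $r\le M$, it can achieve regret $\widetilde O(\sqrt{r(K+M)N})$, with probability at least $1-\delta$, against all policies $f:[M]\to[K]$ with at most $r$ values.*

*Proof.* The claim is trivial if $N<M$. Otherwise put $T=\lceil N/M\rceil$. Assign each context to a simulated client, and replace that client by a fresh one after every $T$ appearances. At most $2M$ clients are used. Apply Corollary 1 with $MT\le2N$. ∎

**Corollary 3 (Random local models).** *In the synchronous case, suppose honest rewards are random, lie in $[0,1]$, and satisfy $\mathbb E X_{m,k}(t)=\mu_k$. Suppose at most a fraction $\lambda<1$ of the clients is Byzantine. Then the honest clients can achieve an expected average reward per pull of at least*
$$\max_k\mu_k-\widetilde O\left(\sqrt{\frac{K+M}{(1-\lambda)MT}}\right).$$

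*Proof.* Apply Theorem 1(b) with $S=\mathcal H$, $n=\lceil(1-\lambda)M\rceil$ and $\delta=1/(2T)$, and take expectations. ∎

This covers the model of [1] when rewards are bounded and the Byzantine set is independent of the noise. No heterogeneity margin appears. The objective differs from that of [1]: we count the local rewards that clients collect, and do not claim to identify a globally optimal arm.

### C. Lower Bound

We use the following fact from the proof of Theorem 5.1 in [2]. For any $K'\ge2$ and $T'\ge1$, there is a Bernoulli bandit with one uniformly random better arm on which every learner has expected regret at least $c_1\min\{T',\sqrt{K'T'}\}$ against that arm. Here $c_1>0$ is an absolute constant. Call this a *hard instance*.

**Theorem 2 (Lower bound).** *Consider the synchronous case with $n\in[M]$, and any protocol with unlimited communication. There are stochastic rewards, an arm $k$, and a set $S$ of at most $n$ honest clients with identical reward distributions such that*
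$$\mathbb E R(S,k)\ge c\,\min\Big\{nT,\ n\sqrt{KT},\ \sqrt{n(K+M)T}\Big\},$$
*where $c>0$ is an absolute constant.*

*Proof.* Suppose $K\ge M$. Give $n$ clients a common hard instance with $K$ arms and horizon $nT$, and give all other clients zero rewards. A single learner can simulate the protocol with $nT$ pulls. The regret is therefore at least $c_1\min\{nT,\sqrt{nKT}\}$.

Suppose $K<M$, and let $K'=\min\{K,\lceil2M/n\rceil\}$. Give the clients independent hard instances on the first $K'$ arms, and let the remaining arms pay zero. A learner facing one client's instance can simulate all the other clients. So each client has expected regret at least $c_1\min\{T,\sqrt{K'T}\}$ against its own better arm.

Fix an assignment of better arms for which the total expected regret is at least $M$ times this amount. Partition the clients into at most $M/n+K'\le4M/n$ groups, each of size at most $n$ and with a common better arm. Some group has expected regret at least $\frac14c_1n\min\{T,\sqrt{K'T}\}$. ∎

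The three terms in Theorem 2 are attained, up to logarithmic factors, by arbitrary play, independent single-client learning [2], and Fed-Audit. Their minimum is thus the minimax coalition regret for all $K,M,n,T$.

Corollary 2 is also tight when $2\le r\le\min\{K,M\}$ and $N\ge r(K+M)$. Giving $r$ equally frequent contexts independent $K$-armed hard instances forces regret $\Omega(\sqrt{rKN})$. Giving $M$ equally frequent contexts independent hard instances on the same $r$ arms forces $\Omega(\sqrt{rMN})$.

## VI. Conclusion and Future Work

We determined the minimax coalition regret of federated bandits up to logarithmic factors. The lower bound already holds with stochastic rewards, no Byzantine clients and unlimited communication. Once clients are allowed to differ, nonstochastic rewards, arbitrarily many Byzantine clients and a polylogarithmic upload budget together cost only logarithmic factors.

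The powers of the logarithm are large and have not been optimized, so the algorithm is not yet practical. It also takes the coalition size as input. Natural next steps are to remove the common broadcast channel and to treat comparator classes too large to list as arms.

## Appendix

### Proof of Lemma 2(a)

An arm entering $\mathcal A_{J,j}$ receives a fresh label, which is nonblank with probability at most $2^{j+1-J}$. By (3) and $|\mathcal A_{J,0}|=K$, the number of nonblank labels is dominated by a binomial variable with mean at most $0.4\,W2^{-J}$.

Since $2^J\le M$, we have $W2^{-J}\ge10Q$. By the Chernoff bound, the count exceeds $0.8\,W2^{-J}$ with probability at most $e^{-\Lambda}$. Adding the default ticket keeps it within the cap. ∎

### Proof of Lemma 2(b)

Sums run over active rounds. Let $\chi_t$ indicate the learn mode, and put $\ell_t(a)=1-X_{k_a}(t)$. Set $\hat\ell_t\equiv0$ outside learn rounds. The variable $V_t=\eta_{A_t}\hat\ell_t(A_t)$ lies in $[0,1]$ and has conditional mean at most $\Gamma$. From $e^{V_t}\le1+2V_t$ and Markov's inequality,
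$$\sum_tV_t\le2T\Gamma+\Lambda\tag{13}$$
with probability at least $1-e^{-\Lambda}$.

In a learn round, put $\xi_a=\eta_a(\ell_t(A_t)-\hat\ell_t(a))\le1$ and $Y=\sum_a\eta_aw_a$, with sums over pool tickets. Then
$$\sum_aw_a\xi_a=Y\big(\ell_t(A_t)-p_t(A_t)\hat\ell_t(A_t)\big)=YV_t,$$
$$\sum_aw_a\xi_a^2\le Y\big(\bar\eta+p_t(A_t)\eta_{A_t}\hat\ell_t(A_t)^2\big)\le Y(\bar\eta+V_t).$$

A client holds at most $\bar W=\Lambda^2W$ tickets. Let $\Phi=\bar W+\sum_a(w_a-1)$. This potential is at least the total weight, and creating a ticket does not change it. Use $e^\xi\le1+\xi+\xi^2$ for $\xi\le1$, and $Y\le\bar\eta\Phi$. A learn round then changes $\Phi$ to at most
$$\Phi\,(1+\bar\eta^2+2\bar\eta V_t)+\bar W,$$
where the last term accounts for the weight floor. By (4) and (13), at all times
$$\log\Phi\le\log\big(\bar W(T+1)\big)+1+6\Lambda\le7\Lambda.$$
All weights therefore lie in $[1,e^{7\Lambda}]$. The floor only raises weights, so for $\tau_a\le u\le t$,
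$$\sum_{u<s\le t}\big(\chi_s\ell_s(A_s)-\hat\ell_s(a)\big)\le7\Lambda/\eta_a.\tag{14}$$

Next, let $\zeta=\eta_a\chi_s\ell_s(a)\mathbb 1\{A_s=a\}/p_s(a)$. Then $\eta_a\hat\ell_s(a)\le\zeta/(1+\zeta)\le\log(1+\zeta)$. The conditional mean of $e^{\eta_a\hat\ell_s(a)}$ is thus at most $e^{\eta_a\ell_s(a)/2}$. Apply Markov's inequality to the resulting supermartingale, and the Azuma–Hoeffding inequality to $\chi_s\ell_s(A_s)$. With high probability,
$$\sum_{u<s\le t}\hat\ell_s(a)\le\frac12\sum_{u<s\le t}\ell_s(a)+\frac{\Lambda}{\eta_a},\qquad \sum_{u<s\le t}\chi_s\ell_s(A_s)\ge\frac12\sum_{u<s\le t}(1-g_s)-\sqrt{T\Lambda}.$$
By (4), $\sqrt{T\Lambda}\le\Lambda/\eta_a$. Combining these bounds with (14) gives $-D_{k_a}(u,t)\le18\Lambda/\eta_a\le\theta_J$. ∎

### Proof of Lemma 2(c)

We use Freedman's inequality [22]. Consider a martingale that starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$. Its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$.

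In an active round, the increment of $\hat z_a$ has conditional mean $g_t-X_{k_a}(t)$. Hence $\hat z_a-z_a$ is a martingale from time $\tau_a$. The absolute value and the conditional variance of its increment are both at most $2/q_a(t)$.

Fix a power of two $B\in[1,6T]$, and stop this martingale once $h_a$ exceeds $B$. Until then, $1/q_a(t)\le(\epsilon B)^2/(20\Lambda T)$. Since $\epsilon B\le T$, we may take
$$v=\frac{(\epsilon B)^2}{10\Lambda},\qquad b=\frac{\epsilon B}{10\Lambda},\qquad x=\frac{\epsilon B}{2}.$$
The failure probability is at most $2e^{-\Lambda}$. Take a union bound over $B$ and over the possible tickets. For a given $t$, use the value of $B$ with $h_a(t)\le B<2h_a(t)$, which exists by Lemma 1(b). ∎

### Proof of Lemma 2(d)

The conditional mean of the reward collected in round $t$ is
$$g_t-\sum_aq_a(t)\big(g_t-X_{k_a}(t)\big).$$
We bound the total contribution of one ticket $a$ on the event of part (c).

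Put $\kappa=20\Lambda T/\epsilon^2$. Let $q(t)=\kappa/h_a(t-1)^2$ for $\tau_a<t\le N$, and let $q(N+1)=0$. This sequence is nonincreasing. Moreover,
$$D_{k_a}(\tau_a,t)\le z_a(t)\le(1+\epsilon)\big(h_a(t-1)+2\big)\le2\sqrt{\kappa/q(t)}.$$
Summation by parts gives
$$\begin{aligned}\sum_{t>\tau_a}q(t)\big(g_t-X_{k_a}(t)\big)&=\sum_{t>\tau_a}\big(q(t)-q(t+1)\big)D_{k_a}(\tau_a,t)\\&\le2\sqrt\kappa\int_0^{q(\tau_a+1)}\frac{dx}{\sqrt x}\le\frac{4\kappa}{h_a(\tau_a)}\le\frac{4T\eta_a}{\epsilon}.\end{aligned}$$

By (4), the sum over all tickets is at most $4\Lambda/(\epsilon\bar\eta)$, which is at most $\Theta_J/10$ for every ladder $J$. By the Azuma–Hoeffding inequality, with high probability the collected reward falls short of the sum of its conditional means by at most $\sqrt{T\Lambda}\le\Theta_J/10$. ∎

## References

[1] A. Saday, İ. Demirel, Y. Yıldırım and C. Tekin, "Federated multi-armed bandits under Byzantine attacks," arXiv:2205.04134.

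[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[3] C. Shi and C. Shen, "Federated multi-armed bandits," *AAAI*, 2021.

[4] B. Awerbuch and R. Kleinberg, "Competitive collaborative learning," *J. Comput. Syst. Sci.*, 2008. Preliminary version in *COLT*, 2005.

[5] P. Christiano, "Collaborative prediction with expert advice," arXiv:1603.06265.

[6] A. Mitra, A. Adibi, G. J. Pappas and H. Hassani, "Collaborative linear bandits with adversarial agents: Near-optimal regret bounds," *NeurIPS*, 2022.

[7] S. P. Karimireddy, L. He and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[8] X. Dong, Z. Wu, Q. Ling and Z. Tian, "Byzantine-robust distributed online learning: Taming adversarial participants in an adversarial environment," *IEEE Trans. Signal Process.*, 2024.

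[9] D. Vial, S. Shakkottai and R. Srikant, "Robust multi-agent multi-armed bandits," arXiv:2007.03812.

[10] N. Cesa-Bianchi, C. Gentile, Y. Mansour and A. Minora, "Delay and cooperation in nonstochastic bandits," *COLT*, 2016.

[11] H. Qiu, M. Zhang and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404.

[12] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári, "Context-lumpable stochastic bandits," *NeurIPS*, 2023.

[13] C. Lu and Z. Zhang, "Optimal online regret for context-lumpable bandits," arXiv:2610.18258.

[14] B. Awerbuch, B. Patt-Shamir, D. Peleg and M. Tuttle, "Adaptive collaboration in peer-to-peer systems," *ICDCS*, 2005.

[15] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[16] B. Peng and F. Zhang, "Online prediction in sub-linear space," *SODA*, 2023.

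[17] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," *FOCS*, 2023.

[18] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[19] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," *NeurIPS*, 2015.

[20] P. Gaillard, G. Stoltz and T. van Erven, "A second-order bound with excess losses," *COLT*, 2014.

[21] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[22] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.
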